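# A SHORT PROOF OF SPARSE RECOVERY IN THE UNION OF DCT AND HAAR BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal may have several sparse representations in a union of two bases. Oñativia, Lu and Dragotti stated that, for the DCT and one-level Haar bases of even size $N$, all representations with $K_p$ DCT atoms, $K_q$ Haar atoms and $3K_pK_q+K_q<N$ can be found in $\mathcal O(N^3)$ operations. Their argument recovers $K$ cosines from $3K$ consecutive samples, which is not always possible. We give an elementary proof of their result under the slightly weaker condition $3K_pK_q<N$, for noiseless data and exact arithmetic. By the pigeonhole principle, some window of $6K$ samples meets at most one of the Haar atoms in use. A comparison of polynomial degrees then places the solution on an explicit line. No root finding, rank condition or dual signal is needed.

***Index Terms***— Sparse representation, union of bases, annihilating filter, Padé approximation.

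## 1. INTRODUCTION

Cosines describe oscillations economically, and Haar atoms do the same for local features. For a signal that contains both, it is natural to seek a short expansion in the two families together. Let $N$ be even, let $\mathbf U$ be the orthogonal DCT matrix of size $N\times N$, and let $\mathbf H$ be the orthogonal Haar matrix with one decomposition level. Given $\mathbf y\in\mathbb C^N$, we look for the solutions of

$$\mathbf y=\mathbf U\mathbf x_U+\mathbf H\mathbf x_H \tag{1}$$

for which $K_p=\|\mathbf x_U\|_0$ and $K_q=\|\mathbf x_H\|_0$ are small.

Basis Pursuit [3] solves such problems when the sparsity is low relative to the coherence of the dictionary, in which case the sparse solution is unique [4]. The ProSparse algorithm of Dragotti and Lu [2] goes beyond uniqueness and lists all sufficiently sparse solutions. It applies Prony's method to stretches of the signal that no local atom touches. Oñativia, Lu and Dragotti [1, Proposition 2] adapted it to (1), and stated that all solutions with

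$$3K_pK_q+K_q<N \tag{2}$$

can be listed in $\mathcal O(N^3)$ operations. Their derivation combines a symmetric version of Prony's method, a reduction to a Fourier–Haar problem of size $2N$, and a general recovery theorem from [2]. We know of no other proof. The first of these ingredients fails on some inputs that satisfy (2), as explained in Section 2.

Here we prove the result directly, for all solutions with $3K_pK_q<N$. We allow the window to contain one Haar atom and compute a filter that annihilates both the data and that atom. The unknown amplitude of the atom then enters the solution linearly, and a single identity between polynomials replaces Prony's method.

Several ideas come from earlier work. The even extension of the signal is taken from [1], and the search over windows from [2]. The closest precedent for using a corrupted window is due to Kaltofen and Yang [5]. They divide the data into blocks and list the sums of $B$ exponentials that fit $3B$ samples with one error, finding the correct value of that sample among the roots of a Hankel determinant. Our window has the same length, with $B=2K$, but we solve a linear problem instead. The elimination that solves it is a special case of the algorithm of Beckermann and Labahn [6], and the uncertainty inequality in Section 3.3 follows the argument of Donoho and Stark [7]. Both are proved below.

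Section 2 fixes the notation and discusses the earlier argument. Section 3 contains the proof.

## 2. RECONSTRUCTION FROM CONSECUTIVE SAMPLES

### 2.1. Atoms and generating functions

The columns of $\mathbf U$ are the normalised versions of

$$\phi_\ell[n]=\cos\big(\theta_\ell(n+\tfrac12)\big),\qquad \theta_\ell=\pi\ell/N,\quad 0\le \ell,n<N. \tag{3}$$

Each column of $\mathbf H$ equals $(1,1)/\sqrt2$ or $(1,-1)/\sqrt2$ on a *pair* $\{2i,2i+1\}$ and is zero elsewhere.

We extend every $\mathbf v\in\mathbb C^N$ to all integers by the rule $v[n]=v[-1-n]=v[n+2N]$. Formula (3) then holds for all $n$. The *support* of a Haar atom always means its original pair in $[0,N)$. For a starting index $a$, we write

$$G_{\mathbf v}(z)=\sum_{n\ge0}v[a+n]\,z^n .$$

**Lemma 1.** *If $\mathbf u$ is a combination of at most $k\ge1$ DCT atoms, then for every $a$ there are polynomials $P,R$ with*

$$G_{\mathbf u}=P/R,\qquad \deg P<2k,\quad \deg R\le 2k,\quad R(0)=1.$$

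*In particular, if $\mathbf u\ne\mathbf 0$, its extension does not have $2k$ consecutive zeros.*

*Proof.* Since $\phi_\ell[n+1]+\phi_\ell[n-1]=2\cos\theta_\ell\,\phi_\ell[n]$, the series of one atom is a polynomial of degree at most one divided by $1-2z\cos\theta_\ell+z^2$. Add these fractions. If $2k$ consecutive zeros start at $a$, then $z^{2k}$ divides $P=RG_{\mathbf u}$. Hence $P=0$, and $\mathbf u=\mathbf 0$ by periodicity. $\square$

### 2.2. Clean windows

Call a window *clean* if the extensions of all the Haar atoms in use vanish on it. Condition (2) guarantees a clean window of $3K_p$ samples, and [1, Lemma 1] asserts that such a window determines the frequencies. This is false in general. For $N=10$, the atoms $\phi_2$ and $\phi_6$ are both nonzero multiples of $(1,0,-1)$ on the samples $n=1,2,3$.

Trying every clean window does not remove the difficulty. Take $N=14$, $K_p=4$ and one Haar atom supported on $\{6,7\}$, so that (2) holds. Modulo $28$, the only clean windows of length $12$ are $[-6,6)$ and $[8,20)$. The data are symmetric on both. The four equations that [1, Lemma 1] provides for four filter coefficients therefore coincide in pairs, whatever the amplitudes. With DCT indices $2,5,8,11$, the dual vector of [1] also lacks the eight consecutive clean samples required there.

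Clean windows of $4K_p$ samples do suffice [2], but the same count then gives only $4K_pK_q+K_q<N$. Our proof uses none of the results quoted in this subsection.

### 2.3. Cost of computations

We count exact arithmetic operations on complex numbers and comparisons of real numbers, with the trigonometric constants of the transforms available. Besides sorting, we use two standard routines:

- Multiplication by $\mathbf U$ or $\mathbf U^T$ takes $\mathcal O(N\log N)$ operations, by an FFT of arbitrary length [8].
- The first $n$ coefficients of a quotient of power series, whose denominator has a nonzero constant term, take $\mathcal O(n\log n)$ operations [9, Ch. 9].

Multiplication by $\mathbf H$ or $\mathbf H^T$ clearly takes $\mathcal O(N)$ operations.

## 3. RECOVERY IN THE UNION OF DCT AND HAAR BASES

In Sections 3.1–3.3 we fix positive integers $K,Q$ with $3KQ<N$. A solution of (1) is *admissible* if $K_p\le K$ and $K_q\le Q$.

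### 3.1. Choosing the window

Let $\varepsilon\in\{0,1\}$ have the parity of $K$, and define the disjoint windows

$$I_j=[c_j-3K,\;c_j+3K),\qquad c_j=6Kj+\varepsilon,\qquad 0\le j\le\lfloor Q/2\rfloor .$$

**Lemma 2.** *For every admissible solution there are a window $I_j$, a Haar atom $\mathbf h$ supported in $I_j$ and a scalar $t$ such that $\mathbf y=\mathbf U\mathbf x_U+t\mathbf h$ on $I_j$.*

*Proof.* The endpoints of each window are even, so it is a union of pairs. Its centre satisfies $0\le c_j\le 3KQ+1\le N$, so it contains at least one pair in $[0,N)$.

Any part of $I_j$ that lies outside $[0,N)$ is reflected into $I_j\cap[0,N)$. Indeed, $3K<N$, and for $n\in I_j$ we have

$$n<0\ \Rightarrow\ 0\le -1-n<3K,\qquad\quad n\ge N\ \Rightarrow\ N-3K\le 2N-1-n<N .$$

Thus the extension of a Haar atom vanishes on $I_j$ unless the atom is supported in $I_j$.

There are more than $Q/2$ windows, so one of them contains the support of at most one atom used by $\mathbf x_H$. Take that atom and its coefficient. If there is none, take any atom supported in the window and $t=0$. $\square$

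### 3.2. One filter for the data and the atom

**Lemma 3.** *Given the first $6K$ coefficients of power series $Y$ and $V$, one can compute in $\mathcal O(K^2)$ operations polynomials $F\neq0$, $A$, $B$ with $\deg F\le4K$, $\deg A<4K$, $\deg B<4K$ and*

$$FY\equiv A,\qquad FV\equiv B\pmod{z^{6K}}. \tag{4}$$

Existence is immediate, since (4) imposes $4K$ homogeneous equations on the $4K+1$ coefficients of $F$. The following elimination [6] gives the running time.

*Proof.* Define the degree of a triple $(F,A,B)$ as $\max(\deg F,\,1+\deg A,\,1+\deg B)$. Start with the three unit triples, whose degrees are $0,1,1$. Impose the $12K$ coefficient equations of (4) one at a time, in order of increasing power of $z$.

If some triples violate the current equation, choose one of them of least degree. Subtract scalar multiples of it from the other violators so that they satisfy the equation, and then multiply it by $z$. All three triples now satisfy every equation imposed so far. They remain linearly independent over $\mathbb C(z)$, and the sum of their degrees has grown by at most one. Each step costs $\mathcal O(K)$ operations.

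At the end the degrees sum to at most $12K+2$, so some triple has degree at most $4K$. Its first entry is nonzero, since otherwise (4) would force the whole triple to vanish. $\square$

Any power of $z$ dividing $F$ also divides $A$ and $B$, by (4). Hence $A/F$ and $B/F$ are power series.

Now let $a$ be the first index of a window $I_j$, let $\mathbf h$ be a Haar atom, and apply Lemma 3 to $Y=G_{\mathbf y}$ and $V=G_{\mathbf h}$. The next identity is the main step of the proof.

**Lemma 4.** *If $\mathbf u$ is a combination of at most $K$ DCT atoms and $\mathbf y=\mathbf u+t\mathbf h$ on $I_j$, then*

$$G_{\mathbf u}=\frac AF-t\,\frac BF. \tag{5}$$

*Proof.* Write $G_{\mathbf u}=P/R$ as in Lemma 1. By hypothesis, $P/R\equiv Y-tV \pmod{z^{6K}}$. Multiplying by $FR$ and using (4) gives

$$FP\equiv R\,(A-tB)\pmod{z^{6K}}.$$

Both sides have degree less than $6K$, so they are equal. $\square$

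For $0\le n<N$, let $r[n]$ and $s[n]$ be the coefficients of $z^{n+2N-a}$ in $A/F$ and $B/F$. These exponents lie between $0$ and $4N$, since $|a|<N$. Because $\mathbf u$ has period $2N$, identity (5) gives $\mathbf u=\mathbf r-t\mathbf s$. The solution of (1) with DCT part $\mathbf u$ therefore lies on the line

$$\mathbf x(t)=\begin{bmatrix}\mathbf U^T(\mathbf r-t\mathbf s)\\[2pt] \mathbf H^T(\mathbf y-\mathbf r+t\mathbf s)\end{bmatrix},\qquad t\in\mathbb C. \tag{6}$$

This line, which may reduce to a point, is computed from $\mathbf y$, $I_j$ and $\mathbf h$ alone. Every point on it solves (1).

### 3.3. Sparse points on a line

**Lemma 5.** *For any $\mathbf r,\mathbf s\in\mathbb C^N$, the line (6) contains at most five admissible points. They can be found in $\mathcal O(N\log N)$ operations.*

*Proof.* If $\mathbf s=\mathbf 0$, there is just one point to test. Otherwise, let $k=\|\mathbf U^T\mathbf s\|_0$ and $m=\|\mathbf H^T\mathbf s\|_0$. These are the numbers of nonconstant DCT and Haar coordinates of $\mathbf x(t)$.

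One period of the extension of $\mathbf s$ consists of $N$ pairs, and $\mathbf s$ is nonzero on at most $2m$ of them. By Lemma 1, each of the $N$ cyclic runs of $k$ consecutive pairs contains such a pair. Each pair lies in $k$ runs, so $N\le 2km$.

A nonconstant coordinate vanishes at exactly one value of $t$. If six points were admissible, every such coordinate would be nonzero at five or more of them. This would give $5k\le6K$ and $5m\le6Q$, and hence the contradiction

$$N\le 2km\le \tfrac{72}{25}KQ<3KQ<N .$$

At an admissible point some nonconstant coordinate must vanish. Otherwise its support would contain the support of every point of the line, and all of them would be admissible. It therefore suffices to compute the at most $2N$ zeros of the nonconstant coordinates and sort them by real and then imaginary part. Counting the DCT and Haar coordinates that vanish at each value gives the two sparsity levels there. $\square$

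### 3.4. The algorithm

Call a pair of positive integers $(K,Q)$ with $3KQ<N$ *maximal* if neither entry can be increased without violating this inequality. The algorithm has two steps.

1. Output the solutions $(\mathbf U^T\mathbf y,\mathbf 0)$ and $(\mathbf 0,\mathbf H^T\mathbf y)$.
2. For each maximal $(K,Q)$, each window $I_j$ and each Haar atom $\mathbf h$ supported in $I_j$, compute the line (6) and output its admissible points.

**Proposition 1.** *Let $N$ be even, let $\mathbf D=[\mathbf U,\mathbf H]$ be the union of the DCT and one-level Haar bases, and let $\mathbf y\in\mathbb C^N$ be arbitrary. In $\mathcal O(N^3)$ exact operations, the algorithm finds precisely the $(K_p,K_q)$-sparse vectors $\mathbf x$ such that*

$$\mathbf y=\mathbf D\mathbf x\qquad\text{and}\qquad 3K_pK_q<N. \tag{7}$$

*Proof.* Every output satisfies (7). Conversely, a solution with $K_pK_q=0$ is found in Step 1. Any other solution of (7) is admissible for some maximal $(K,Q)$. By Lemmas 2 and 4 it lies on one of the lines in Step 2, and by Lemma 5 it is output.

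For fixed $(K,Q)$ the windows are disjoint, so Step 2 examines at most $N$ lines. Each costs $\mathcal O(K^2+N\log N)$, by Lemmas 3 and 5 and the routines of Section 2.3. Distinct maximal pairs differ in both entries, and each has an entry below $\sqrt N$. There are therefore at most $2\sqrt N$ of them, and

$$\sum_{(K,Q)\text{ maximal}}K^2\le\sum_{Q\ge1}\Big(\frac N{3Q}\Big)^2=\mathcal O(N^2).$$

The total cost is $\mathcal O(N^3+N^{5/2}\log N)=\mathcal O(N^3)$. The output consists of $\mathcal O(N^{3/2})$ vectors of length $2N$, so repetitions can be removed by sorting within the same bound. $\square$

**Remark 1.** Condition (2) implies $3K_pK_q<N$. Discarding the outputs that violate (2) thus gives Proposition 2 of [1] exactly as stated, including its complexity bound.

## 4. CONCLUSIONS

We have proved that, in exact arithmetic, all representations of a signal in the DCT and one-level Haar bases with $3K_pK_q<N$ can be listed in cubic time. The proof locates a window with at most one Haar atom, annihilates the data and the atom with the same filter, and compares degrees. It needs no assumption on the amplitudes or positions of the atoms, and so it also covers the inputs on which the $3K$-sample argument breaks down. Noise and numerical stability are not addressed.
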